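# A Short Proof of the Picard–Lagrange Bound for Higher-Order Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mahajan, Zhang, Liang and Liu (2025) discretize the $K$th-order Langevin dynamics by Lagrange interpolation and Picard iteration. Their main theorem states that, for smooth and strongly log-concave targets and every $K\ge3$, the sampler reaches Wasserstein accuracy $\varepsilon$ with $\widetilde O(d^{\frac{K-1}{2K-3}}\varepsilon^{-\frac{2}{2K-3}})$ gradient evaluations. We give a short, self-contained proof. On each step we compare the Picard iterates with a stationary trajectory, translated so that it starts at the current state of the algorithm. The interpolation error along this path is bounded independently of the translation, so no moment estimate for the numerical chain is needed. Contraction of the dynamics follows by passing to partial sums of the coordinates. The argument covers a wider range of friction parameters and gives the sharper count $\widetilde O(d^{1/2}\varepsilon^{-1/(K-1)})$ for the same algorithm.

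## 1 Introduction

Consider the problem of sampling from a probability measure

$$\pi(\mathrm dx)\propto e^{-U(x)}\,\mathrm dx,\qquad x\in\mathbb R^d, \tag{1}$$

where $U$ is smooth and strongly convex, and cost is measured in evaluations of $\nabla U$. The $K$th-order Langevin dynamics attaches a chain of $K-1$ auxiliary variables to the position and injects noise only at the far end. The position then has $K-1$ time derivatives, so the force along a trajectory is close to a polynomial in time. Mahajan et al. (2025) turn this into the Picard–Lagrange sampler, whose cost in terms of $\varepsilon$ decreases with $K$.

Their analysis measures the interpolation error along a numerical path, the fixed point of the discretized Picard operator. This path must be constructed, and its derivatives must be bounded through those of its own interpolant. Its moments must also be controlled over the whole run, which requires a separate high-probability stability analysis. Along a stationary trajectory these tasks disappear, because the path solves the exact equation and has a known law. This suggests a question:

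> *Can the sampler be analyzed using only the regularity and the moments of the stationary diffusion?*

We show that it can. Let $X$ be stationary, and let $\delta$ be the difference between the algorithm and $X$ at the start of a step. We hold $\delta$ fixed and use $X(t)+\delta$ as the reference path for that step. This path has the same time derivatives as $X$, and the derivatives of $\nabla U$ are bounded everywhere. Hence the force along it can be interpolated with an error bound that does not involve $\delta$.

This paper makes two contributions.

1. We derive the theorem of Mahajan et al. (2025) from one pathwise inequality. The proof uses no fixed points of path operators, no tail or moment bounds for the algorithm, no derivatives of interpolants, and no Faà di Bruno formula.
2. We prove the required contraction directly, for every friction $\gamma>\sqrt L$ and every $K\ge3$, where $L$ bounds the Hessian of $U$. This replaces an external contraction theorem and a Jordan-form construction.

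Beyond textbook calculus, linear algebra and SDE theory, we use only the invariance of the Gibbs measure, stated in Section 3.

**Related works.** The closest work is Mahajan et al. (2025) and its revision (Mahajan et al., 2026). The revision obtains $\widetilde O(d^{1/2}\varepsilon^{-1/(K-1)})$ gradient evaluations for a blockwise parallel variant of the sampler, so this rate is theirs. Its analysis still measures the interpolation error along the numerical fixed point. Other discretizations of higher-order dynamics are studied by Mou et al. (2021), Dang et al. (2025) and Wang et al. (2026). Picard iteration with polynomial collocation is used for sampling by Lee et al. (2018) and Chen et al. (2026).

Measuring local errors at stationarity is a known device. It appears in Dalalyan and Karagulyan (2019) and is developed into a general method by Sanz-Serna and Zygalakis (2021). For a different scheme, the preprint arXiv:2612.37448 (Appendix C.5) compares Picard iterates with a stationary path. What we add is the translation, which gives stability and accuracy in the same estimate.

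Contraction of the $K$th-order dynamics at high friction is due to Monmarché (2023, Theorem 9). Like his quadratic form, ours couples the position to a combination of the auxiliary variables and adds a Lyapunov matrix for those variables. See also Wang et al. (2026, Lemma 2.2) for $K=3$. Our partial sums extend the coordinates used for $K=2$ by Cheng et al. (2018) and Dalalyan and Riou-Durand (2020). The short eigenvector argument in Proposition 4 is the one in Mahajan et al. (2025, Lemma C.2).

**Organization.** Sections 2–4 fix the assumptions, the dynamics and the algorithm. Section 5 states the result, Section 6 contains the whole proof, and Section 7 comments on it. Appendix A checks that our range of friction parameters contains the original one.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\partial^i f$ for the $i$th derivative of a map $f$. A multilinear map $T$ carries the tensor spectral norm $\|T\|=\sup\|T[v_1,\dots,v_i]\|$, where the supremum is over unit vectors.

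### 2.1 Assumptions on $U$

Fix $K\ge3$. The assumptions are those of Mahajan et al. (2025).

**Assumption 1** (Strong convexity and smoothness). For some $0<m\le L$, we have $mI_d\preceq\nabla^2U\preceq LI_d$ everywhere.

**Assumption 2** (Higher-order smoothness). For $1\le i\le K-1$, the derivative $\partial^i\nabla U$ exists and satisfies $\|\partial^i\nabla U\|\le L_i$ everywhere.

**Assumption 3** (Centered potential). $U(0)=0$ and $\nabla U(0)=0$.

### 2.2 Convergence Metrics and Notations

The distance $W_2(\mu,\mu')$ is the infimum of $(\mathbb E\|V-V'\|^2)^{1/2}$ over all couplings of $V\sim\mu$ and $V'\sim\mu'$.

A *constant* is a positive number depending only on $K,\gamma,m,L,L_1,\dots,L_{K-1}$. The constant $C$ may change from line to line, and $a\lesssim a'$ means $a\le Ca'$. The notation $\widetilde O$ also hides logarithms of $d$ and $1/\varepsilon$. For $S\succ0$ we put $\langle v,w\rangle_S=v^\top Sw$ and $\|v\|_S^2=\langle v,v\rangle_S$. A matrix of size $K$ or $K-1$ acts on block vectors through its Kronecker product with $I_d$, which does not change its norm.

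## 3 Higher-Order Langevin Dynamics

The state is $x=(x_1,\dots,x_K)\in(\mathbb R^d)^K$. Given a friction $\gamma>0$ and a standard Brownian motion $B$ in $\mathbb R^d$, the dynamics is

$$\mathrm dX(t)=b(X(t))\,\mathrm dt+\sigma\,\mathrm dB_t, \tag{2}$$

where $\sigma u=(0,\dots,0,\sqrt{2\gamma}\,u)$ and

$$\begin{aligned}
b_1(x)&=x_2, & b_i(x)&=\gamma(x_{i+1}-x_{i-1})\quad(3\le i<K),\\
b_2(x)&=\gamma x_3-\nabla U(x_1),\qquad & b_K(x)&=-\gamma(x_{K-1}+x_K).
\end{aligned} \tag{3}$$

Write $b(x)=Ax+g(x)$, where $g(x)=(0,-\nabla U(x_1),0,\dots,0)$ and $A$ is a matrix with $\|A\|\lesssim1$. Since $b(0)=0$, the assumptions give

$$\|b(x+v)-b(x)\|\lesssim\|v\|,\qquad \|\partial^kb(x)\|\lesssim1+\|x\|\quad(0\le k\le K-1). \tag{4}$$

Let $H(x)=U(x_1)+\frac12\sum_{i\ge2}\|x_i\|^2$. Then $b=-(D+Q)\nabla H$ with $D=\frac12\sigma\sigma^\top$ and a constant skew-symmetric matrix $Q$. A diffusion of this form leaves the probability measure $\Pi\propto e^{-H}$ invariant (Ma et al., 2015, Theorem 1). The first marginal of $\Pi$ is $\pi$.

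## 4 Discretization

Fix a step size $h$. Take $M=K-1$ nodes $c_j=\frac{j-1}{M-1}$, with Lagrange basis polynomials $\ell_1,\dots,\ell_M$. For $\tau\in[0,1]$ define

$$\alpha_j(\tau,h)=\int_0^\tau e^{(\tau-s)hA}\ell_j(s)\,\mathrm ds,\qquad W_n(\tau)=\int_0^{\tau h}e^{(\tau h-s)A}\sigma\,\mathrm dB_{nh+s}.$$

The vectors $(W_n(c_k))_{k\le M}$ are Gaussian and independent across $n$.

**Algorithm 1** (Mahajan et al., 2025). Start from a point $\widehat X(0)\in\mathbb R^{Kd}$. For $n=0,\dots,N-1$:

1. Set $\widehat X^{[0]}_k=\widehat X(nh)$ for $k=1,\dots,M$.
2. For $\nu=1,\dots,\nu_*$ and $k=1,\dots,M$, set
$$\widehat X^{[\nu]}_k=e^{c_khA}\widehat X(nh)+h\sum_{j=1}^M\alpha_j(c_k,h)\,g\big(\widehat X^{[\nu-1]}_j\big)+W_n(c_k). \tag{5}$$
3. Set $\widehat X((n+1)h)=\widehat X^{[\nu_*]}_M$.

The run uses at most $NM\nu_*$ gradient evaluations. Let $\widehat\pi^{(N)}$ denote the law of the first block of $\widehat X(Nh)$.

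## 5 Main Results

**Theorem 1.** *Let $K\ge3$ and $\gamma>\sqrt L$, and suppose that Assumptions 1–3 hold. There are constants $\lambda,C,h_0$ such that, for all $0<h\le h_0$, $\nu_*\ge K-1$ and $N\ge0$,*

$$W_2\big(\widehat\pi^{(N)},\pi\big)\le Ce^{-\lambda Nh/2}\big(\sqrt d+\|\widehat X(0)\|\big)+C\big(h\sqrt d\big)^{K-1}. \tag{6}$$

The first part of the following corollary is Theorem 1 of Mahajan et al. (2025). As in their formal version (Theorem D.1), the algorithm starts at the origin and the logarithm contains a constant.

**Corollary 2.** *In the setting of Theorem 1, let $\widehat X(0)=0$, $\varepsilon\in(0,1)$ and $\Lambda=\log(3d/\varepsilon^2)$. There are constants $c',C'$ such that $W_2(\widehat\pi^{(N)},\pi)\le\varepsilon$ whenever*

$$h\le c'\Big(\frac{\varepsilon^2}{d^{K-1}\Lambda}\Big)^{\frac1{2K-3}},\qquad N\ge\frac{C'\Lambda}{h}. \tag{7}$$

*With $\nu_*=K-1$, it therefore suffices to use $\widetilde O\big(d^{\frac{K-1}{2K-3}}\varepsilon^{-\frac2{2K-3}}\big)$ gradient evaluations. Moreover, the condition on $h$ can be relaxed to*

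$$h\le c'\Big(\frac{\varepsilon^2}{d^{K-1}}\Big)^{\frac1{2K-2}}, \tag{8}$$

*which lowers the count to $O\big(d^{1/2}\varepsilon^{-1/(K-1)}\Lambda\big)$.*

*Proof.* Since $\varepsilon^2/d^{K-1}<1<\Lambda$, condition (7) implies (8). Under (8), with $c'$ small enough, we have $h\le h_0$ and the second term of (6) is at most $\varepsilon/2$. Since $\sqrt d\,e^{-\Lambda/2}\le\varepsilon$ and $\Lambda>1$, the first term is at most $\varepsilon/2$ for $C'$ large enough. ∎

**Remark 5.1.** The original theorem also restricts the friction. Its formal version assumes, through Proposition C.4 of that paper, that $\gamma$ is at least a threshold $\gamma_0$. Appendix A shows that $\gamma_0\ge2(K-1)\sqrt L$, so every friction allowed there is allowed here.

## 6 Proofs

Section 6.1 sets up the coupling. Section 6.2 splits the error of one step into three terms and deduces Theorem 1 from a one-step bound. Section 6.3 estimates the three terms.

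### 6.1 Settings

**The stationary trajectory.** Let $X$ solve (2) with $X(0)\sim\Pi$ independent of $B$, and drive Algorithm 1 by the same $B$. Put

$$\delta_n=\widehat X(nh)-X(nh),\qquad \xi_n=\frac1h\int_{nh}^{(n+1)h}\big(1+\|X(t)\|\big)^{K-1}\,\mathrm dt.$$

By Assumptions 1 and 3, $\Pi$ has Gaussian tails and $\langle x,\nabla H(x)\rangle\ge\min(m,1)\|x\|^2$. Integration by parts gives, for integers $k\ge0$,

$$\min(m,1)\,\mathbb E_\Pi\|x\|^{2k+2}\le\mathbb E_\Pi\big[\|x\|^{2k}\langle x,\nabla H(x)\rangle\big]=(Kd+2k)\,\mathbb E_\Pi\|x\|^{2k}.$$

Thus $\mathbb E_\Pi\|x\|^{2k}\lesssim d^k$ for $k\le K-1$. By stationarity and Jensen's inequality,

$$\big(\mathbb E\|\delta_0\|^2\big)^{1/2}\lesssim\sqrt d+\|\widehat X(0)\|,\qquad\big(\mathbb E\,\xi_n^2\big)^{1/2}\lesssim d^{(K-1)/2}. \tag{9}$$

These are the only probabilistic estimates in the proof.

**Picard iterates.** Fix a step $n$ and a sample path. Shift time so that the step is $[0,h]$ and $B_0=0$, and write $\delta=\delta_n$ and $\xi=\xi_n$. Let $\|\cdot\|_\infty$ be the supremum norm on $[0,h]$. The interpolation operator

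$$\mathcal I[f](t)=\sum_{j=1}^M\ell_j(t/h)\,f(c_jh)$$

is linear, fixes polynomials of degree at most $K-2$, and satisfies $\|\mathcal I[f]\|_\infty\lesssim\|f\|_\infty$.

Let $Y^0\equiv\widehat X(0)$. For $\nu\ge1$, let $Y^\nu$ be the continuous solution of the linear equation

$$Y^\nu(t)=\widehat X(0)+\int_0^t\big(AY^\nu+\mathcal I[g(Y^{\nu-1})]\big)\,\mathrm ds+\sigma B_t. \tag{10}$$

By variation of constants, the values $Y^\nu(c_kh)$ satisfy the recursion (5). Hence $\widehat X(h)=Y^{\nu_*}(h)$.

### 6.2 Error Decomposition

The reference path is the translate

$$Z(t):=X(t)+\delta=\widehat X(0)+\int_0^tb(X)\,\mathrm ds+\sigma B_t.$$

Subtracting this from (10) cancels the noise and gives, for $\nu\ge1$,

$$Y^\nu(t)-Z(t)=\int_0^t(\Delta+r+p_\nu)\,\mathrm ds, \tag{11}$$

where

$$\Delta=b(X+\delta)-b(X),\qquad r=\mathcal I[g(Z)]-g(Z),\qquad p_\nu=A(Y^\nu-Z)+\mathcal I\big[g(Y^{\nu-1})-g(Z)\big].$$

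Taking $t=h$ and $\nu=\nu_*$, we obtain

$$\delta_{n+1}=\underbrace{\delta+\int_0^h\Delta\,\mathrm ds}_{\text{(I) contraction}}\;+\underbrace{\int_0^hr\,\mathrm ds}_{\text{(II) interpolation error}}+\underbrace{\int_0^hp_{\nu_*}\,\mathrm ds}_{\text{(III) Picard error}}. \tag{12}$$

Bounding these terms yields the following inequality. Here $S$ and $\lambda$ are given by Proposition 4 below, and $\|\cdot\|_S$ is equivalent to $\|\cdot\|$ up to constants.

**Proposition 3** (One-step error bound). *There is a constant $h_0\le1/\lambda$ such that, for $h\le h_0$ and $\nu_*\ge K-1$, almost surely*

$$\|\delta_{n+1}\|_S\le(1-\lambda h/2)\,\|\delta_n\|_S+Ch^K\xi_n\qquad\text{for all }n\ge0.$$

*Proof of Theorem 1.* Let $E_n=(\mathbb E\|\delta_n\|_S^2)^{1/2}$. Proposition 3, Minkowski's inequality and (9) give $E_{n+1}\le(1-\lambda h/2)E_n+Ch^Kd^{(K-1)/2}$. Therefore

$$E_N\le e^{-\lambda Nh/2}E_0+\frac{2C}{\lambda}\big(h\sqrt d\big)^{K-1}.$$

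Since $X_1(Nh)\sim\pi$, we have $W_2(\widehat\pi^{(N)},\pi)\lesssim E_N$. The bound on $\delta_0$ in (9) completes the proof. ∎

### 6.3 Bounds for the Three Error Components

**Contraction.** The sum of the last few drifts in (3) telescopes, which suggests using partial sums as coordinates.

**Proposition 4.** *Let $\gamma>\sqrt L$. There are a $K\times K$ matrix $S\succ0$, depending only on $K,\gamma,L$, and a constant $\lambda$ such that*

$$\langle v,\,b(x+v)-b(x)\rangle_S\le-\lambda\|v\|_S^2\qquad\text{for all }x,v\in\mathbb R^{Kd}.$$

*Proof.* Put $\dot v=b(x+v)-b(x)$ and $f=\nabla U(x_1+v_1)-\nabla U(x_1)$. Then $f=Gv_1$ for an averaged Hessian $G$ with $mI_d\preceq G\preceq LI_d$, so

$$\langle v_1,f\rangle\ge m\|v_1\|^2,\qquad\|f\|^2\le L\langle v_1,f\rangle.$$

Make the invertible change of coordinates

$$z_i=v_i+\dots+v_K\quad(2\le i\le K),\qquad z_1=\gamma v_1+z_2,$$

and let $\dot z$ be the image of $\dot v$ under the same map. Summing (3) from the last block downward gives $\dot z_i=-\gamma(v_{i-1}+v_i)$ for $i\ge3$, and $\dot z_2=-\gamma v_2-f$. With the convention $z_{K+1}=0$, it follows that

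$$\dot z_1=-f,\qquad\dot z_2=\gamma(z_3-z_2)-f,\qquad\dot z_i=\gamma(z_{i+1}-z_{i-1})\quad(3\le i\le K). \tag{13}$$

In $\langle z,\dot z\rangle$ the terms $\langle z_i,z_{i+1}\rangle$ cancel. With $\beta=\gamma-L/\gamma>0$, we get

$$\langle z,\dot z\rangle=-\gamma\langle v_1,f\rangle-2\langle z_2,f\rangle-\gamma\|z_2\|^2\le-\gamma\langle v_1,f\rangle+\frac{\|f\|^2}{\gamma}\le-\beta\langle v_1,f\rangle. \tag{14}$$

It remains to gain decay in $y=(z_2,\dots,z_K)$. By (13), $\dot y=Ty-(f,0,\dots,0)$, where $T$ is a tridiagonal matrix indexed by $2,\dots,K$ with symmetric part $\operatorname{diag}(-\gamma,0,\dots,0)$. If $Tu=\mu u$ for a complex vector $u\ne0$, then $\operatorname{Re}\mu\,\|u\|^2=-\gamma|u_2|^2$. Moreover $u_2\ne0$, since otherwise the successive rows of $Tu=\mu u$ would force $u_3=\dots=u_K=0$. So every eigenvalue of $T$ has negative real part.

Consequently $R=2\int_0^\infty e^{tT^\top}e^{tT}\,\mathrm dt$ converges, is positive definite, and satisfies $RT+T^\top R=-2I$. Hence

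$$\langle Ry,\dot y\rangle\le-\|y\|^2+\|R\|\|y\|\|f\|\le-\tfrac12\|y\|^2+\tfrac12L\|R\|^2\langle v_1,f\rangle. \tag{15}$$

Define $S$ by $\|v\|_S^2=\|z\|^2+\theta\langle Ry,y\rangle$, where $\theta=\beta/(L\|R\|^2)$. Adding $\theta$ times (15) to (14) gives

$$\langle v,\dot v\rangle_S\le-\tfrac12\beta m\|v_1\|^2-\tfrac12\theta\|y\|^2.$$

Since $\|v\|_S^2\lesssim\|v_1\|^2+\|y\|^2$, the claim follows. ∎

**Interpolation error.** The bound below does not depend on $\delta$, and this is what removes the need for moments of the algorithm.

**Proposition 5.** *For every $\delta\in\mathbb R^{Kd}$, we have $\|r\|_\infty\lesssim h^{K-1}\xi$.*

*Proof.* Define

$$\varphi_0(x)=g(x+\delta),\qquad\varphi_{j+1}(x)=\partial\varphi_j(x)[b(x)]\quad(0\le j\le K-2).$$

Then $\varphi_j$ is $K-1-j$ times differentiable. Because $g$ depends only on $x_1$ and $b_i$ only on $x_1,\dots,x_{i+1}$, the function $\varphi_j$ depends only on $x_1,\dots,x_{j+1}$. The blocks $X_1,\dots,X_{K-1}$ receive no noise, so they are continuously differentiable with $X_i'=b_i(X)$. By the ordinary chain rule, the path $F=g(Z)=\varphi_0(X)$ satisfies $F^{(j)}=\varphi_j(X)$ for all $j\le K-1$.

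We claim that, uniformly in $\delta$,

$$\|\partial^i\varphi_j(x)\|\lesssim(1+\|x\|)^j\qquad\text{for }i,j\ge0\text{ with }1\le i+j\le K-1. \tag{16}$$

For $j=0$ we have $i\ge1$, and (16) is Assumption 2. Suppose that (16) holds for some $j$, and let $i+j+1\le K-1$. The product rule and (4) give

$$\|\partial^i\varphi_{j+1}(x)\|\le\sum_{k=0}^i\binom ik\|\partial^{k+1}\varphi_j(x)\|\,\|\partial^{i-k}b(x)\|\lesssim(1+\|x\|)^{j+1}.$$

This proves (16). In particular, $\|F^{(K-1)}(t)\|\lesssim(1+\|X(t)\|)^{K-1}$.

Let $q$ be the Taylor polynomial of $F$ at $0$ of degree $K-2$. Since $F^{(K-1)}$ is bounded on $[0,h]$, the function $F^{(K-2)}$ is Lipschitz, and the integral form of the remainder gives

$$\|F-q\|_\infty\le h^{K-2}\int_0^h\|F^{(K-1)}(t)\|\,\mathrm dt\lesssim h^{K-1}\xi.$$

Finally, $\mathcal I[q]=q$, so $r=\mathcal I[F-q]-(F-q)$ obeys the same bound. ∎

**Picard error.** We compare each iterate directly with $Z$.

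**Proposition 6.** *If $h$ is at most a sufficiently small constant, then $\|p_\nu\|_\infty\lesssim h\|\delta\|+h^{K-1}\xi$ for all $\nu\ge K-1$.*

*Proof.* Put $a_\nu=\|Y^\nu-Z\|_\infty$ for $\nu\ge1$, and $a_0=h\xi$. Then $\|g(Y^\nu)-g(Z)\|_\infty\le La_\nu$ for all $\nu\ge0$. For $\nu=0$ this holds because $g$ depends only on the first block and $Z_1(t)-Y^0_1(t)=\int_0^tX_2\,\mathrm ds$. Therefore

$$\|p_\nu\|_\infty\lesssim a_\nu+a_{\nu-1}\qquad(\nu\ge1). \tag{17}$$

Let $\eta=\|\delta\|+h^{K-1}\xi$. By (4) and Proposition 5, $\|\Delta+r\|_\infty\lesssim\eta$, so (11) gives $a_\nu\lesssim h(\eta+a_\nu+a_{\nu-1})$. Each $a_\nu$ is finite. For small $h$ we may therefore absorb $a_\nu$ into the left side, which yields

$$a_\nu\le\rho\,(\eta+a_{\nu-1}),\qquad\rho=Ch\le\tfrac12.$$

By induction, $a_\nu\le2\rho\eta+\rho^\nu h\xi$. For $\nu\ge K-2$ we have $\rho^\nu\le\rho^{K-2}\lesssim h^{K-2}$, and so $a_\nu\lesssim h\|\delta\|+h^{K-1}\xi$. Now apply (17). ∎

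*Proof of Proposition 3.* Expanding the square and using Proposition 4 and (4), we find

$$\|(\mathrm I)\|_S^2=\|\delta\|_S^2+2\int_0^h\langle\delta,\Delta\rangle_S\,\mathrm ds+\Big\|\int_0^h\Delta\,\mathrm ds\Big\|_S^2\le(1-2\lambda h+Ch^2)\|\delta\|_S^2.$$

Since $\sqrt{1+u}\le1+u/2$, this gives $\|(\mathrm I)\|_S\le(1-\lambda h+Ch^2)\|\delta\|_S$. By Propositions 5 and 6,

$$\|(\mathrm{II})\|_S+\|(\mathrm{III})\|_S\lesssim h^2\|\delta\|_S+h^K\xi.$$

Hence (12) yields $\|\delta_{n+1}\|_S\le(1-\lambda h+Ch^2)\|\delta\|_S+Ch^K\xi$. Choose $h_0\le1/\lambda$ so small that Proposition 6 applies and $Ch_0\le\lambda/2$. ∎

## 7 Discussion

The translated path serves two purposes. It inherits its time derivatives from the stationary diffusion, so only moments of $\Pi$ enter the proof. This is also why (6) is uniform in $N$, whereas the interpolation bound of Mahajan et al. (2025, Lemma 4) carries a factor $N$ from a union bound over the steps. Removing that factor accounts for the improvement from (7) to (8).

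In addition, the contracting term $\Delta$ in (12) is integrated exactly in time. It never meets the quadrature weights, which can be negative for equispaced nodes, so no separate stability analysis of the scheme is needed.

We have not tracked how the constants depend on $K$ or on $L/m$, and we make no claim for $\gamma\le\sqrt L$. The original theorem addresses neither question.

## A Comparison of the Friction Thresholds

This appendix justifies Remark 5.1 and is not used in the proof of Theorem 1. By equation (30) of Mahajan et al. (2025), their threshold satisfies

$$\gamma_0\ge\frac{2\sqrt{h_1h_4L}}{\kappa}.$$

Here $\kappa>0$ obeys $\tilde N\tilde Q+\tilde Q^\top\tilde N\succeq2\kappa\tilde N$ for some $\tilde N\succ0$ (their Condition 2), and $\tilde Q$ is a matrix of size $(K-1)d$ with trace $d$. Multiplying on both sides by $\tilde N^{-1/2}$ and taking traces gives $\kappa\le1/(K-1)$.

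The numbers $h_1$ and $h_4$ are defined by their matrix inequalities (28) and (29). The upper-left $d\times d$ blocks of these inequalities read $\tilde N_{11}^2\preceq h_1\tilde N_{11}$ and $I_d\preceq h_4\tilde N_{11}$. Thus $h_4^{-1}I_d\preceq\tilde N_{11}\preceq h_1I_d$, so $h_1h_4\ge1$. It follows that $\gamma_0\ge2(K-1)\sqrt L>\sqrt L$.
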